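# Support-Local Guarantees for Optimal Thresholding and a Nearly Quadratic Separation from Fixed-Level Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal $k$-thresholding (OT) was designed to remove a weakness of hard thresholding. Its guarantees, however, rest on the restricted isometry property (RIP), under which hard thresholding also works. We prove a separation between the two. OT and its pursuit version OTP contract the residual whenever the columns on the support of the signal are nearly orthonormal and their span makes a large angle with the span of any $k$ other columns. The polynomial-time algorithm ROTP$\omega$ recovers stably under a similar condition, provided that the other columns have bounded norms and a lower restricted singular value bound. For noiseless recovery, a variant that rounds by weights needs no such lower bound. Hence $O(k\log(n/k))$ Gaussian measurements remain sufficient when fixed columns of this kind, unused by the signal, are appended to the matrix. In contrast, let $k\ge C\log n$ and let the number of Gaussian rows be between $k$ and $k^2/C$. Then $O(k)$ appended columns and rows make IHT, HTP, CoSaMP and subspace pursuit miss the whole support of some signal, with high probability. This holds from the zero start, with ties broken by index, for all stepsizes and one-step momentum rules. We also show that $\delta_k<1/3$ does not make OT or OTP converge from every $k$-sparse start, which answers a question of Zhao and Luo.

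## 1 Introduction

A basic task in compressed sensing is to recover a sparse signal $x\in\mathbb R^n$ from measurements $y=Ax+\nu$ through the problem
$$\min_z\{\|y-Az\|^2:\ \|z\|_0\le k\}.$$
Iterative hard thresholding (IHT) [1], hard thresholding pursuit (HTP) [8], CoSaMP [13] and subspace pursuit (SP) [4] all use the operator $\mathcal H_k$, which keeps the $k$ largest magnitudes of a vector. Their many refinements include adaptive stepsizes [2] and momentum [10].

Zhao [19] proposed to keep instead the $k$ entries that fit the measurements best. This gives the algorithms OT and OTP, together with convex relaxations such as ROTP$\omega$. Zhao and Luo [20] argue that selection by magnitude has an intrinsic defect which stepsizes and acceleration do not repair, and their experiments favour ROTP3 over the methods above.

Their theorems do not show this advantage. They prove convergence of OT and OTP for $\delta_k\le0.2275$ when $k$ is even, and of ROTP2 and ROTP3 for $\delta_{3k}\le1/7$ and $\delta_{3k}\le1/9$. IHT and HTP already converge for $\delta_{3k}<1/\sqrt3$ [8]. The later analysis in [18] concerns standard random matrices, on which hard thresholding also succeeds with $O(k\log(n/k))$ rows. The purpose of this paper is to identify what optimal thresholding can do that hard thresholding cannot.

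Our first contribution is a guarantee that is local to the support $S$ of the signal (Theorems 3.2, 4.4 and 4.5). It requires that $A_S$ be nearly an isometry and that its range be well separated from the spans of small sets of other columns. The three theorems ask different things of these other columns.

- OT and OTP need nothing more to contract the residual.
- ROTP$\omega$ needs bounded column norms and a lower restricted singular value bound, but no upper restricted bound.
- A variant that rounds by weights needs only bounded column norms for noiseless recovery.

The main step is Lemma 4.3, which shows that the convex subproblem limits the size of its own update.

Our second contribution is the separation (Theorems 5.2 and 5.4, Corollary 5.5). We append $O(k)$ fixed columns and rows to a Gaussian matrix and consider all $k$-sparse signals on the Gaussian columns. ROTP$\omega$ still needs only $O(k\log(n/k))$ rows. For $k\ge C\log n$, the hard thresholding methods above, started at zero with ties broken by index, fail up to order $k^2$ rows. This is so even if their stepsizes and momentum coefficients are chosen with knowledge of $x$.

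As a by-product, the bound $0.2275$ improves to $0.257$. It cannot be improved to $0.28$ for arbitrary $k$-sparse starts, so the value $1/3$ asked for in [20] is not attainable in that setting.

Several earlier ideas are related. Conditions that depend on the support are classical for orthogonal matching pursuit (OMP) and $\ell_1$-minimization [17]. It is known that $\ell_1$ methods need only lower restricted bounds and bounded columns [11, 15], and like those works we use Maurey's sampling argument [16]. That coherent columns mislead thresholding methods motivates band exclusion [7]. Kelner et al. [9] study an adversary who appends rows. Liu and Barber [12] prove worst-case limits for thresholding operators in terms of a restricted condition number. We know of no earlier polynomial separation between optimal and hard thresholding.

Section 2 describes the algorithms and the local constants. Section 3 treats OT and OTP, and Section 4 treats the relaxed algorithms. The comparison with hard thresholding is made in Section 5, and Section 6 concludes.

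*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf e$ the vector of ones, and $\otimes$ the entrywise product. For an index set $T$, we write $\overline T$ for its complement, $v_T$ for $v$ with the entries outside $T$ set to zero, and $A_T$ for the submatrix of the columns $a_i$, $i\in T$. The operator $\mathcal H_s$ breaks ties in favour of smaller indices. The constant $\delta_q$ is the least $\delta$ with $|\|Av\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $q$-sparse $v$. The letters $C$ and $c$ denote positive absolute constants.

## 2 Algorithms and local constants

Throughout, $S$ is a set of $k$ indices carrying the $k$ largest magnitudes of $x$. Thus $y=Ax_S+\nu'$ with $\nu'=Ax_{\overline S}+\nu$. At an iterate $x^p$ we put
$$r^p=y-Ax^p,\qquad u^p=x^p+A^Tr^p.$$
Let $\mathcal P=\{w:\ 0\le w\le\mathbf e,\ \sum_iw_i=k\}$. The *least-squares solution on $T$* is the minimum-norm minimizer of $\|y-Az\|$ subject to $\operatorname{supp}(z)\subseteq T$.

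**OT and OTP** [19]. Let $w^*$ minimize $\|y-A(u^p\otimes w)\|$ over $\mathcal P\cap\{0,1\}^n$. OT sets $x^{p+1}=u^p\otimes w^*$. OTP takes the least-squares solution on the support of this vector.

**ROTP$\omega$** [19, 20].

- S1. Put $z^{(0)}=u^p$. For $j=1,\dots,\omega$, let $w^{(j)}$ minimize $\|y-A(z^{(j-1)}\otimes w)\|$ over $\mathcal P$, and put $z^{(j)}=z^{(j-1)}\otimes w^{(j)}$.
- S2. Let $x^{p+1}$ be the least-squares solution on $\operatorname{supp}(\mathcal H_k(z^{(\omega)}))$.

Step S2 still selects by magnitude. We also consider a variant that does not.

**Weight-rounded optimal thresholding pursuit (WOTP).** Perform S1 with $\omega=1$. Let $x^{p+1}$ be the least-squares solution on $\{i:\ w_i^{(1)}>1/2\}$, a set with fewer than $2k$ elements.

Our results hold for every choice of minimizing weights. Let $P$ be the orthogonal projector onto the range of $A_S$, and let $Q=I-P$.

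**Definition 2.1.** Put $\delta_S=\|A_S^TA_S-I\|$. Let $\varepsilon_t$ be the least $\varepsilon\ge0$ such that
$$\|PAv\|\le\varepsilon\|QAv\|\quad\text{for all $t$-sparse $v$ supported in }\overline S,$$
with $\varepsilon_t=\infty$ if there is none. Let $\sigma$ be the largest number such that $\|Av\|\ge\sigma\|v\|$ for all $k$-sparse $v$ supported in $\overline S$.

Thus $\varepsilon_t$ is the cotangent of the smallest angle between the range of $A_S$ and the span of $t$ other columns. It does not change when those columns are rescaled or repeated.

Some bound on $\varepsilon_t$ is necessary for any stable method. Suppose a decoder has error at most $K\|\nu\|$ for all signals that are supported in $S$ or are $t$-sparse. Take $a$ supported in $S$ and a $t$-sparse $v$ supported in $\overline S$. Reading $Aa$ as a noisy measurement of $v$ gives $\|a\|\le\|a-v\|\le K\|Aa-Av\|$. Hence $\varepsilon_t\le K\sqrt{1+\delta_S}$.

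**Lemma 2.2.** *(i) Let $\delta<1$. If $\|A_S\|^2\le1+\delta$ and $\|Av\|^2\ge(1-\delta)\|v\|^2$ for all $(k+t)$-sparse $v$, then*
$$\delta_S\le\delta,\qquad\sigma^2\ge1-\delta,\qquad\varepsilon_t^2\le\frac{2\delta}{1-\delta}.$$
*(ii) Let $\delta=\delta_k$ for even $k$ and $\delta=\delta_{k+1}$ for odd $k$. If $\delta<1/3$, then $\varepsilon_k^2\le4\delta^2/((1-\delta)^2-4\delta^2)$.*

*Proof.* Let $a$ be supported in $S$ and $v$ in $\overline S$.

(i) The first two bounds are immediate. For $t$-sparse $v$,
$$\|Aa-Av\|^2\ge(1-\delta)\|a\|^2\ge\frac{1-\delta}{1+\delta}\|Aa\|^2.$$
So the squared sine of the angle is at least $(1-\delta)/(1+\delta)$.

(ii) For $k$-sparse $v$, split $a=a'+a''$ and $v=v'+v''$ into disjointly supported $\lceil k/2\rceil$-sparse parts, as in [3, 20]. Then
$$|\langle Aa,Av\rangle|\le\delta(\|a'\|+\|a''\|)(\|v'\|+\|v''\|)\le2\delta\|a\|\|v\|.$$
So the cosine of the angle is at most $2\delta/(1-\delta)$. $\Box$

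By part (i), the upper half of the RIP will be needed only on $S$ and on single columns.

## 3 Performance of OT and OTP

We measure progress by the residual. The following identities involve the columns outside $S$ only through the single vector $Ab$.

**Lemma 3.1.** *Let $b=(x^p)_{\overline S}$, $r=r^p$ and $u=u^p$. Then*
$$QAb=Q(\nu'-r),\qquad A(x-x^p)_S=P(r-\nu')+PAb,\tag{1}$$
$$y-Au_S=(P-A_SA_S^T)r+PAb+Q\nu'.\tag{2}$$
*If $\delta_S<1$, then $\|(P-A_SA_S^T)r\|\le\delta_S\|Pr\|$.*

*Proof.* Applying $Q$ and $P$ to $r=A(x-x^p)_S-Ab+\nu'$ gives (1). Since $y-Au_S=A(x-x^p)_S+\nu'-A_SA_S^Tr$, identity (2) follows. The matrix $A_SA_S^T$ vanishes on the range of $Q$. On the range of $P$ its eigenvalues are those of $A_S^TA_S$, which gives the last claim. $\Box$

**Theorem 3.2.** *Suppose that $\kappa:=(\delta_S^2+\varepsilon_k^2)^{1/2}<1$. From any $k$-sparse start, the iterates of OT and OTP satisfy*
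$$\|r^{p+1}\|\le\kappa\|r^p\|+2\|\nu'\|,$$
$$\max\left\{\sqrt{1-\delta_S}\,\|(x^p-x)_S\|,\ \|A(x^p)_{\overline S}\|\right\}\le\sqrt2\,(\|r^p\|+\|\nu'\|).$$
*If $\nu'=0$, and either $\sigma>0$ or $x_S$ has $k$ nonzero entries, then $x^p\to x_S$.*

*Proof.* The indicator $\mathbf e_S$ is an admissible weight, and the pursuit step cannot increase the residual. Hence $\|r^{p+1}\|\le\|y-Au_S\|$. Since $b$ is $k$-sparse, (1) gives $\|PAb\|\le\varepsilon_k\|Q(r-\nu')\|$. By (2),
$$\|r^{p+1}\|\le\delta_S\|Pr\|+\varepsilon_k\|Qr\|+(1+\varepsilon_k)\|\nu'\|,$$
and the first bound follows from the Cauchy–Schwarz inequality.

By (1) and $\varepsilon_k<1$, both $\|A(x-x^p)_S\|$ and $\|Ab\|$ are at most $\sqrt2\|r-\nu'\|$. This gives the second bound.

If $\nu'=0$, then $(x^p)_S\to x_S$ and $A(x^p)_{\overline S}\to0$. When $\sigma>0$, this implies $(x^p)_{\overline S}\to0$. When $x_S$ has $k$ nonzero entries, the $k$-sparse vector $x^p$ is eventually supported in $S$. $\Box$

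Zhao and Luo ask whether their bound on $\delta_k$ can be raised to $1/3$, the sharp value for $\ell_1$-minimization [3]. Their guarantee holds from every $k$-sparse start, and in that setting the answer is no.

**Proposition 3.3.** *If $\delta_k\le0.257$ for even $k$, or $\delta_{k+1}\le0.257$ for odd $k$, then Theorem 3.2 applies to every $S$, with $\sigma>0$. On the other hand, for every $k$ there are a matrix with $m<n$ and $\delta_k=0.28$, and a $k$-sparse $x$, such that OT and OTP with $y=Ax$ have a $k$-sparse fixed point different from $x$.*

*Proof.* In the first case, Lemma 2.2(ii) gives $\kappa^2\le0.067+0.918<1$.

For the second claim, let $\delta=0.28$. Let $S$ and $T$ partition $\{1,\dots,2k\}$ into halves, put $h=\mathbf e_S-\mathbf e_T$, and define
$$G=(1+\delta)I-\frac{2\delta}khh^T.$$
This matrix is positive definite. Its principal submatrices of order $k$ have smallest eigenvalue $1-\delta$, and their other eigenvalues equal $1+\delta$.

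Let $A$ be block diagonal. Its first block is $G^{1/2}$, and its second block consists of the $4k+1$ unit vertices of a regular simplex in $\mathbb R^{4k}$. The second block has $\delta_k<1/4$, so $A$ has $\delta_k=\delta$ and $m<n$.

Take $x=\mathbf e_S$. The least-squares solution on $T$ is $x^0=\beta\mathbf e_T$ with $\beta=2\delta/(1-\delta)$. Moreover,
$$u^0=\lambda\mathbf e_S+\beta\mathbf e_T,\qquad\lambda=1-\delta-2\delta\beta=0.2844\ldots$$
Suppose $z$ keeps $i$ entries of $u^0$ in $S$ and $j$ entries in $T$, where $i+j\le k$. Its squared residual is
$$(1+\delta)\|x-z\|^2-\frac{2\delta}k\langle h,x-z\rangle^2.$$
Both $\|x-z\|^2$ and $\langle h,x-z\rangle$ are affine in $(i,j)$, so this is a concave function on the triangle with vertices $(0,0)$, $(k,0)$ and $(0,k)$. Its values at these vertices are
$$0.72k,\qquad0.72(1-\lambda)^2k>0.36k,\qquad\lambda k<0.29k.$$
The unique minimizer is therefore $(0,k)$, and both algorithms return $x^0$. $\Box$

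## 4 Guaranteed performance of ROTP$\omega$ and WOTP

In this section we assume that
$$\|a_i\|^2\le2\quad\text{for all }i\notin S.\tag{3}$$
The compressed vectors $z^{(j)}$ need not be sparse, so we first extend the angle condition to them.

**Lemma 4.1.** *Let $w\in\mathcal P$, $g\in\mathbb R^n$, $J\subseteq\overline S$ and $V=\sum_{i\in J}w_ig_i^2$. Let $v$ be supported in $\overline S$, with at most $t$ nonzero entries outside $J$ and with $|v_i|\le w_i|g_i|$ on $J$. Then*
$$\|PAv\|\le\varepsilon_{t+k}\left(\|QAv\|+\sqrt{2V}\right).$$

*Proof.* Define a random vector $X$ as follows. For each $i\in J$ with $w_i>0$, let $X=(v_i/w_i)\mathbf e_{\{i\}}$ with probability $w_i/k$. With the remaining probability let $X=0$.

Let $Y$ be $v_{\overline J}$ plus the sum of $k$ independent copies of $X$. Then $Y$ is $(t+k)$-sparse, is supported in $\overline S$, and has mean $v$. By independence and (3),
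$$\mathbb E\|A(Y-v)\|^2\le k\,\mathbb E\|AX\|^2\le2\sum_{i\in J,\ w_i>0}\frac{v_i^2}{w_i}\le2V.$$
Therefore
$$\|PAv\|\le\mathbb E\|PAY\|\le\varepsilon_{t+k}\,\mathbb E\|QAY\|\le\varepsilon_{t+k}\left(\|QAv\|+\sqrt{2V}\right).\qquad\Box$$

The next two lemmas share the following setting. The iterate $x^p$ is the least-squares solution on a set $T$ with $|T|\le t$, and
$$\max\{\delta_S,\varepsilon_{t+k}\}\le\eta,\qquad0<\eta\le\frac1{100},\qquad\rho=\rho_p:=\max\{\|r^p\|,\ \|\nu'\|/\eta\}.\tag{4}$$
We write $r=r^p$, $u=u^p$, $b=(x^p)_{\overline S}$, $g=A^Tr$ and $J=\overline{S\cup T}$. The normal equations give $g_T=0$. Hence $u$ equals $b$ on $T\setminus S$ and equals $g$ on $J$.

**Lemma 4.2.** *In this setting,*
$$\|Ab\|\le3\eta\rho,\qquad\|(x-x^p)_S\|\le1.05\rho,\qquad\|y-Au_S\|\le3\eta\rho,\qquad\|(x-u)_S\|\le5\eta\rho.$$

*Proof.* By $g_T=0$ and (1),
$$0=\langle Ab,r\rangle=\langle PAb,r\rangle+\langle QAb,\nu'\rangle-\|QAb\|^2.$$
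Since $\|PAb\|\le\eta\|QAb\|$, we get $\|QAb\|\le\eta\|r\|+\|\nu'\|\le2\eta\rho$ and $\|PAb\|\le2\eta^2\rho$. This proves the first bound.

By (1), $\|A(x-x^p)_S\|\le(1+\eta+2\eta^2)\rho$, which gives the second bound. By (2), $\|y-Au_S\|\le(2\eta+2\eta^2)\rho$, which gives the third. The last follows from $\|A(x-u)_S\|\le\|y-Au_S\|+\|\nu'\|\le4\eta\rho$. $\Box$

Without an upper restricted bound, the $k$ largest entries of $g_J$ can have norm of order $\sqrt k\,\eta\rho$. These are the entries that mislead hard thresholding. The next lemma shows that the convex subproblem gives them little weight. The reason is that each $w_ig_i$ has the sign of $g_i$, so their contributions cannot cancel in the direction of $r$.

**Lemma 4.3.** *In the same setting, the vectors generated in S1 satisfy*
$$V:=\sum_{i\in J}w_i^{(1)}g_i^2\le9\eta\rho^2.\tag{5}$$
*If also $\omega\eta\le1/100$, then*
$$\|(x-z^{(\omega)})_S\|\le8\omega\eta\rho.\tag{6}$$

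*Proof.* Put $v^{(j)}=(z^{(j)})_{\overline S}$ and $F_j=\|y-A(z^{(j)})_S\|$. By Lemma 4.2, $F_0\le3\eta\rho$. Since $\mathbf e_S\in\mathcal P$, the optimality of $w^{(j)}$ gives
$$\|y-Az^{(j)}\|\le F_{j-1}.$$
From $QAv^{(j)}=Q\nu'-Q(y-Az^{(j)})$ we obtain
$$\|QAv^{(j)}\|\le F_{j-1}+\eta\rho.\tag{7}$$
For $j\ge1$ and $i\in J$ we have $|v_i^{(j)}|\le w_i^{(1)}|g_i|$. Lemma 4.1 therefore yields
$$\|PAv^{(j)}\|\le\eta\left(F_{j-1}+\eta\rho+\sqrt{2V}\right).\tag{8}$$

Because $g_T=0$ and $v_i^{(1)}=w_i^{(1)}g_i$ on $J$,
$$V=\langle g,v^{(1)}\rangle=\langle r,Av^{(1)}\rangle.$$
Using (7) and (8) with $j=1$, we get
$$V\le4\eta(1+\eta)\rho^2+\eta\rho\sqrt{2V}\le4\eta(1+\eta)\rho^2+\eta^2\rho^2+\frac V2.$$
Thus $V\le(8+10\eta)\eta\rho^2$, which proves (5).

Next,
$$y-A(z^{(j)})_S=P(y-Az^{(j)})+PAv^{(j)}+Q\nu'.$$
By (8), (5) and $\eta+\sqrt{18\eta}<1$, this gives $F_j\le(1+\eta)F_{j-1}+2\eta\rho$. Consequently
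$$F_\omega\le(1+\eta)^\omega(3+2\omega)\eta\rho\le6\omega\eta\rho.$$
Hence $\|A(x-z^{(\omega)})_S\|\le7\omega\eta\rho$, and (6) follows from $\delta_S\le1/100$. $\Box$

We now prove the main result of this section.

**Theorem 4.4.** *Assume (3). Suppose that some $\eta>0$ satisfies*
$$\max\{\delta_S,\varepsilon_{2k}\}\le\eta\le\frac1{100}\min\left\{\sigma,\frac1\omega\right\}.$$
*Then, from any start, the iterates of ROTP$\omega$ satisfy*
$$\|x^p-x_S\|\le1.1\max\{2^{1-p}\|y\|,\ \|\nu'\|/\eta\}\qquad(p\ge1).\tag{9}$$
*If $\nu'=0$, then $x^p=x_S$ as soon as the right-hand side is smaller than every nonzero magnitude of $x_S$.*

*Proof.* For $p\ge1$, the setting (4) holds with $t=k$. Let $z=z^{(\omega)}$ and $T'=\operatorname{supp}(\mathcal H_k(z))$. If $|T'|<k$, then $z_{S\setminus T'}=0$. Otherwise $S\setminus T'$ and $T'\setminus S$ have equal size, and the latter carries the larger magnitudes. In both cases
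$$\|z_{S\setminus T'}\|\le\|z_{T'\setminus S}\|\le\|b\|+\|z_J\|\le\frac{3\eta\rho}\sigma+\sqrt V.$$
By Lemma 4.3,
$$\|x_{S\setminus T'}\|\le\|(x-z)_S\|+\|z_{S\setminus T'}\|\le\left(8\omega\eta+\frac{3\eta}\sigma+3\sqrt\eta\right)\rho\le0.41\rho.$$
The vector $x_{S\cap T'}$ is feasible in the pursuit step, so
$$\|r^{p+1}\|\le\sqrt{1+\eta}\,\|x_{S\setminus T'}\|+\|\nu'\|\le\rho_p/2.\tag{10}$$
Since $\|r^1\|\le\|y\|$, induction gives $\rho_p\le\max\{2^{1-p}\|y\|,\|\nu'\|/\eta\}$. By Lemma 4.2,
$$\|x^p-x_S\|\le(1.05+3\eta/\sigma)\rho_p\le1.1\rho_p,$$
which proves (9).

Under the final hypothesis, $\operatorname{supp}(x_S)\subseteq T$. Then $r^p=0$, so $\rho_p=0$ and $x^p=x_S$. $\Box$

In the contraction (10), the constant $\sigma$ was needed only to control $\mathcal H_k$. Rounding by weights removes it.

**Theorem 4.5.** *Assume (3) and $\max\{\delta_S,\varepsilon_{3k}\}\le1/100$. Then, from any start, the iterates of WOTP satisfy*
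$$\|(x^p-x)_S\|+\|A(x^p)_{\overline S}\|\le1.1\max\{2^{1-p}\|y\|,\ 100\|\nu'\|\}\qquad(p\ge1).$$
*If $\nu'=0$, then $x^p=x_S$ as soon as the right-hand side is smaller than every nonzero magnitude of $x_S$.*

*Proof.* Use (4) with $t=2k$ and $\eta=1/100$. Let $z=z^{(1)}$, and let $T'$ be the new index set. For $i\in S\setminus T'$ we have $|z_i|\le|u_i|/2$, and hence
$$|x_i|\le2|x_i-z_i|+|x_i-u_i|.$$
Lemmas 4.2 and 4.3 give $\|x_{S\setminus T'}\|\le21\eta\rho$. So (10) holds again, and the error bound follows from Lemma 4.2.

Under the final hypothesis, $\operatorname{supp}(x_S)\subseteq T$ and $\rho_p=0$, so $(x^p)_S=x_S$. The vector $x_S$ also minimizes the residual on $T$. Since $x^p$ is the minimizer of least norm, $x^p=x_S$. $\Box$

**Remark 4.6.** Some assumption on $\sigma$ is necessary in Theorem 4.4. Take $k=2$, $\omega=1$, orthonormal vectors $f_1,\dots,f_4$, and $d=f_4+\varepsilon f_1$ with $0<\varepsilon<1$. Let
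$$A=[\,f_1,\ f_2,\ f_3+sd,\ -f_3+sd\,],\qquad S=\{1,2\},\qquad y=f_1.$$
Then $\delta_S=0$ and $\varepsilon_{2k}=\varepsilon$. Put $\beta=1/(1+\varepsilon^2)$ and $M=\varepsilon\beta/(2s)$. At the least-squares solution on $\{3,4\}$ we have $u=(\beta,0,M,M)$, and the unique optimal weight is $(1,2\beta-1,1-\beta,1-\beta)$. For small $s>0$, the operator $\mathcal H_2$ selects $\{3,4\}$ again, so the algorithm never moves.

## 5 Comparison with hard thresholding

### 5.1 Gaussian matrices with appended columns

Consider matrices of the form
$$A=\begin{pmatrix}\Phi&B_1\\0&B_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix}.\tag{11}$$
Here $\Phi$ has $m_0$ rows, at least $k$ columns, and independent $N(0,1/m_0)$ entries. The matrix $B$ is fixed before $\Phi$ is drawn, and the lower rows may be absent. The total number of columns is $n$. The algorithms are not told which columns are Gaussian.

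We use the following bounds from [5]. Let $\Gamma$ be a $q_1\times q_2$ standard Gaussian matrix. Its largest singular value exceeds $\sqrt{q_1}+\sqrt{q_2}+\tau$ with probability at most $e^{-\tau^2/2}$. If $q_1\ge q_2$, its smallest singular value is below $\sqrt{q_1}-\sqrt{q_2}-\tau$ with probability at most $e^{-\tau^2/2}$.

**Lemma 5.1.** *Let $0<\eta\le1/100$ and $m_0\ge C\eta^{-2}k\ln(en/k)$. For any $B$, with probability at least $1-e^{-c\eta^2m_0}$, every set $S$ of $k$ Gaussian columns satisfies $\max\{\delta_S,\varepsilon_{3k}\}\le\eta$.*

*Proof.* Put $\tau=\eta\sqrt{m_0}/8$, so that $\tau\ge3\sqrt k$. Fix $S$ and a set $T\subseteq\overline S$ with $|T|\le3k$. Condition on $A_T$, which is independent of $\Phi_S$.

Let the columns of $U$ be an orthonormal basis of the range of $A_T$. The first $m_0$ rows of $U$ form a matrix of norm at most one and rank at most $3k$. Hence, except with probability $3e^{-\tau^2/2}$, the singular values of $A_S$ lie in $[1-\eta/4,1+\eta/4]$ and
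$$\|U^TA_S\|\le\frac{\sqrt{3k}+\sqrt k+\tau}{\sqrt{m_0}}\le\frac\eta4.$$
On this event $\delta_S\le\eta$. The cosine of the angle between the two ranges is at most $\eta/3$, so its cotangent is at most $\eta$. A union bound over at most $(en/k)^{4k}$ pairs $(S,T)$ completes the proof. $\Box$

**Theorem 5.2.** *Let $A$ have the form (11), and let $m_0\ge C\eta^{-2}k\ln(en/k)$ with $\eta$ as specified below. Each of the following holds with probability at least $1-e^{-c\eta^2m_0}$, simultaneously for all $\nu$ and all $x$ whose set $S$ consists of Gaussian columns.*

*(i) For any $B$ and $\eta=1/100$, Theorem 3.2 applies to OT and OTP.*

*(ii) If the columns of $B$ have norm at most one and $\eta=1/100$, Theorem 4.5 applies to WOTP.*

*(iii) Suppose in addition that $\|Bv\|\ge\sigma_B\|v\|$ for all $k$-sparse $v$, where $0<\sigma_B\le1$. Then Theorem 4.4 applies to ROTP$\omega$ with $\eta=\min\{\sigma_B/2,1/\omega\}/100$.*

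*Proof.* On the event of Lemma 5.1, every Gaussian column has squared norm at most $1+\eta$. Parts (i) and (ii) follow.

For (iii), split a $k$-sparse vector as $v=v'+v''$, with $v'$ on the Gaussian columns and $v''$ on the others. Apply the angle bound to a set of $k$ Gaussian columns containing $\operatorname{supp}(v')$. This gives
$$\|Av\|^2\ge(1-\eta)(\|Av'\|^2+\|Av''\|^2)\ge(1-\eta)^2\sigma_B^2\|v\|^2.$$
Hence $\sigma\ge\sigma_B/2$. $\Box$

### 5.2 A lower bound for selection by magnitude

The following class is modelled on the linear-span assumption used in lower bounds for first-order methods [14].

**Definition 5.3.** A *magnitude scheme* starts from $x^0=0$. At each step it chooses some earlier vectors $x^j$ and produces a new vector in one of two ways.

- *Thresholding.* It forms any linear combination $u$ of the chosen $x^j$ and of the vectors $A^T(y-Ax^j)$, and returns $\mathcal H_s(u)$ for some level $s$.
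- *Pursuit.* It returns the least-squares solution on the union of the chosen supports.

All choices may depend on $A$, $y$ and $x$. The scheme has *width $\ell$* if every level belongs to $\{k,2k,\dots,\ell k\}$ and, at each step, the union of the chosen supports has at most $\ell k$ elements.

IHT and HTP with any stepsize rule have width 1. Their heavy-ball and Nesterov versions have width 2, as does SP. CoSaMP has width 3. OMP is a magnitude scheme with level 1.

**The appended columns.** Fix an integer $\ell\ge1$ and a number $\gamma\in(0,1]$. Let $D$ be the power of two with $2(\ell+1)^2\le D<4(\ell+1)^2$. Let $f_0,\dots,f_{D-1}$ be the first $D$ coordinate vectors of $\mathbb R^{m_0}$. Let $h_1,\dots,h_D$ be the orthonormal Hadamard basis of their span, so that $|\langle f_i,h_j\rangle|=D^{-1/2}$.

The *centres* are $f_1,\dots,f_{D-1},h_1,\dots,h_D$. Note that $f_0$ is not a centre. For each centre $d$, the matrix $B_1$ has a *cluster* of $\ell k$ consecutive columns equal to $\gamma d$. We take $B_2=\sqrt{1-\gamma^2}\,I$.

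Thus $B$ has fewer than $32\ell^3k$ columns, all of unit norm, and $\|Bv\|\ge\sqrt{1-\gamma^2}\,\|v\|$ for all $v$. For $\gamma=1$ the lower rows vanish and can be deleted.

**Theorem 5.4.** *Let $A$ be the matrix (11) with this $B$, and suppose that*
$$C\ell^3\ln n\le\gamma^2k,\qquad k\le m_0\le\frac{\gamma^2k^2}{C\ell^2}.\tag{12}$$
*Fix a set $S$ of $k$ Gaussian columns. With probability at least $1-1/n$, there is a signal $x$, equal to $\pm1$ on $S$ and zero elsewhere, such that the following hold for $y=Ax$.*

*(i) Every vector produced by any magnitude scheme of width $\ell$ vanishes on $S$.*

*(ii) Every magnitude scheme with levels at most $\ell k$, with no restriction on the chosen supports, needs more than $\ell$ thresholding steps to select an index in $S$.*

*Proof.* **Step 1: the signal.** Let $\phi_i$ be the columns of $\Phi$, and set $x_i=\operatorname{sign}\langle\phi_i,f_0\rangle$ for $i\in S$. Then
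$$\Phi x=Mf_0+\xi,\qquad M=\sum_{i\in S}|\langle\phi_i,f_0\rangle|,\qquad\xi=\sum_{i\in S}x_i\phi_i',$$
where $\phi_i'$ is $\phi_i$ with its first entry set to zero. The vectors $\phi_i'$ are independent of $x$.

Put $\tau=3\sqrt{\ln n/m_0}$. With probability at least $1-1/n$, for all Gaussian columns $i$ and all $d$ that are centres or equal to $f_0$,
$$M\ge\frac k{2\sqrt{m_0}},\qquad|\langle\phi_i,d\rangle|\le\tau,\qquad|\langle\xi,d\rangle|\le\sqrt k\,\tau,\qquad|\langle\phi_i,\xi\rangle|\le2+2\sqrt k\,\tau.\tag{13}$$

To verify this, note that the first bound and each of the bounds $\|\phi_i\|^2\le2$ fail with probability at most $e^{-ck}$, by Gaussian concentration. Each instance of the second and third bounds fails with probability at most $2n^{-9/2}$. For the fourth, condition on $\phi_i$ and on the first row of $\Phi$. Then $\langle\phi_i,\xi\rangle-x_i\|\phi_i'\|^2$ is a centred Gaussian variable of variance at most $k\|\phi_i\|^2/m_0$, and the same tail bound applies. There are at most $3n^2$ events, and $k\ge C\ln n$, so a union bound proves (13).

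**Step 2: an unused cluster outranks all Gaussian columns.** Let $R$ be a set of at most $\ell$ centres. Consider a thresholding step whose chosen vectors are supported in the clusters of $R$. Outside these clusters, $u$ agrees with $A^T(\alpha y-Av)$ for some scalar $\alpha$ and some $v$ supported in these clusters.

The first $m_0$ entries of $\alpha y-Av$ form the vector $\alpha\xi+q$, where
$$q=\sum_{d\in R\cup\{f_0\}}\lambda_dd,\qquad\lambda_{f_0}=\alpha M.$$
The remaining entries are orthogonal to all columns outside the clusters of $R$. Therefore
$$u_i=\langle\phi_i,\alpha\xi+q\rangle\ \text{ on Gaussian columns},\qquad u_j=\gamma\langle d,\alpha\xi+q\rangle\ \text{ on the cluster of }d\notin R.\tag{14}$$

Let $\mu=(\sum_d\lambda_d^2)^{1/2}$. If $\mu=0$, then $\alpha=0$ and $q=0$, so $u$ vanishes on the Gaussian columns. Suppose now that $\mu>0$. We claim that some centre $d\notin R$ satisfies
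$$|\langle d,q\rangle|\ge\frac\mu{2\sqrt D}\ge\frac\mu{8\ell}.\tag{15}$$

This is an uncertainty principle for two bases, in the spirit of [6]. Write $q=q'+q''$, where $q'$ collects the terms in the $f_i$ and $q''$ those in the $h_j$. Then $\|q'\|^2+\|q''\|^2=\mu^2$.

Suppose that $\|q'\|^2\ge\mu^2/2$. Since $q'$ has at most $\ell+1$ terms, $\langle h_j,q'\rangle^2\le(\ell+1)\|q'\|^2/D$ for every $j$. The vectors $h_j\in R$ thus carry at most half of $\|q'\|^2$. Some $h_j\notin R$ therefore has $\langle h_j,q'\rangle^2\ge\mu^2/(4D)$, and this $h_j$ is orthogonal to $q''$.

If instead $\|q''\|^2\ge\mu^2/2$, exchange the two bases and exclude the at most $\ell+1$ vectors $f_i$ in $R\cup\{f_0\}$. This proves (15).

Put $\zeta=\gamma/(\ell\sqrt C)$. By (12), both $\sqrt{m_0}/k$ and $\sqrt{\ell\ln n/k}$ are at most $\zeta$. Since $|\alpha|\le\mu/M\le2\mu\sqrt{m_0}/k$, we have
$$|\alpha|\le2\zeta\mu,\qquad|\alpha|\sqrt k\,\tau\le6\zeta\mu,\qquad|\langle\phi_i,q\rangle|\le\tau\sqrt{\ell+1}\,\mu\le5\zeta\mu.$$
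By (13) and (14), every Gaussian column has $|u_i|\le21\zeta\mu$. On the cluster given by (15),
$$|u_j|\ge\frac{\gamma\mu}{8\ell}-6\zeta\mu>21\zeta\mu,$$
provided that $\sqrt C>216$. This cluster has $\ell k$ columns.

In both cases, $\mathcal H_s(u)$ vanishes on all Gaussian columns for every $s\le\ell k$.

**Step 3: proof of (i).** Divide each cluster into $\ell$ *blocks* of $k$ consecutive columns. We show by induction that every vector produced vanishes on the Gaussian columns and is constant on each block. This is true of $x^0$.

In a pursuit step, the allowed support is a union of blocks. Permuting the entries within a block changes neither the residual norm nor the norm of the vector. The minimum-norm solution is unique, so it is constant on blocks.

In a thresholding step, the chosen supports cover at most $\ell$ blocks and so meet at most $\ell$ clusters. By Step 2, the output vanishes on the Gaussian columns. The vector $u$ is constant on blocks. When entries are ranked by magnitude and then by index, the entries of each block are therefore consecutive. Since $k$ divides $s$, the nonzero entries retained form whole blocks. This completes the induction.

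**Step 4: proof of (ii).** Call a cluster *fresh* if all vectors produced so far vanish on it. As long as these vectors also vanish on the Gaussian columns, $u$ is constant on each fresh cluster.

Of any two fresh clusters, one is ranked entirely ahead of the other, and it has $\ell k\ge s$ entries. A thresholding step thus uses at most one fresh cluster, and a pursuit step uses none. By induction, Step 2 applies to each of the first $\ell$ thresholding steps. $\Box$

**Corollary 5.5.** *Fix $\omega$, and construct $B$ with $\ell=3$ and $\gamma=1/\sqrt2$. It adds $189k$ columns and $189k$ rows. There is a constant $C_\omega$ such that, if*
$$k\ge C\ln n,\qquad C_\omega k\ln(en/k)\le m_0\le k^2/C,$$
*the following hold with probability at least $1-2/n$.*

*(i) From exact measurements, ROTP$\omega$ recovers every $k$-sparse signal on the Gaussian columns in finitely many iterations. For signals with entries in $\{0,\pm1\}$ it needs $O(\log k)$ iterations.*

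*(ii) For one such signal $x\ne0$ with entries in $\{0,\pm1\}$, every magnitude scheme of width 3 has $\|x^p-x\|\ge\|x\|$ for all $p$. This includes IHT, HTP, their heavy-ball and Nesterov versions, CoSaMP and SP. OMP with $k$ steps also fails on this signal.*

*Proof.* Combine Theorem 5.2(iii) with Theorem 5.4. The iteration count follows from (9), since $\|y\|\le\sqrt{2k}$. By Step 2 above, the first index chosen by OMP is not in $S$. $\Box$

The methods in part (ii) include all five that are compared with ROTP3 in [20].

The exponent 2 cannot be raised. To see this, apply Lemma 4.2 to HTP with unit stepsize. For $j\in J$,
$$|g_j|\le\|Pa_j\|\|r\|+\|a_j\|\|Qr\|\le8\eta\rho.$$
With $T'=\operatorname{supp}(\mathcal H_k(u))$, it follows that
$$\|x_{S\setminus T'}\|\le\|(x-u)_S\|+\|u_{T'\setminus S}\|\le\left(5+\frac3\sigma+8\sqrt k\right)\eta\rho.$$
So (10) holds for HTP when $\eta\le\min\{\sigma,k^{-1/2}\}/100$. By Lemma 5.1, HTP succeeds with high probability for the matrix $B$ of Corollary 5.5 once $m_0\ge Ck^2\ln(en/k)$.

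### 5.3 Scope of the comparison

The comparison concerns uniform recovery, as in [20], so the difficult signal is allowed to depend on $\Phi$. The proof uses exact symmetry within clusters together with the stated tie rule. This is what allows it to cover all adaptive parameter choices at once.

The lower bound does not apply to $\ell_1$-minimization. For methods that enlarge their support gradually, only Theorem 5.4(ii) applies. For fixed $\gamma$ and $m_0$ of order $k\ln n$, it gives a delay of order $(k/\ln n)^{1/3}$ thresholding steps. This compares iteration counts and not running times, since each iteration of ROTP$\omega$ solves quadratic programs.

The constants in Section 4 have not been optimized. For matrices with the two-sided RIP, the numerical bounds for ROTP$\omega$ in [20] are better than those implied here.

## 6 Conclusions

The progress of optimal thresholding is controlled by the conditioning of the active columns and by one angle. Under the column assumptions of Section 4, this remains true for ROTP$\omega$ and WOTP. These algorithms tolerate appended columns that raise the measurement requirement of standard hard thresholding methods from order $k\log(n/k)$ to order $k^2$. For the schemes of Definition 5.3 with bounded width, this confirms the view of Zhao and Luo that stepsizes and acceleration do not repair selection by magnitude.

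Two questions remain. Lemma 4.3 uses the normal equations, so it does not cover the relaxed algorithm without a pursuit step. Also, for even $k$, the largest bound on $\delta_k$ under which OT and OTP converge from every $k$-sparse start is located here only between $0.257$ and $0.28$.

## References

[1] T. Blumensath and M. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.* 27 (2009).

[2] T. Blumensath and M. Davies, Normalized iterative hard thresholding: guaranteed stability and performance, *IEEE J. Sel. Top. Signal Process.* 4 (2010).

[3] T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, *Appl. Comput. Harmon. Anal.* 35 (2013).

[4] W. Dai and O. Milenkovic, Subspace pursuit for compressive sensing signal reconstruction, *IEEE Trans. Inform. Theory* 55 (2009).

[5] K. Davidson and S. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

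[6] D. Donoho and X. Huo, Uncertainty principles and ideal atomic decomposition, *IEEE Trans. Inform. Theory* 47 (2001).

[7] A. Fannjiang and W. Liao, Coherence pattern-guided compressive sensing with unresolved grids, *SIAM J. Imaging Sci.* 5 (2012).

[8] S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.* 49 (2011).

[9] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, Semi-random sparse recovery in nearly-linear time, *COLT*, 2023.

[10] R. Khanna and A. Kyrillidis, IHT dies hard: provable accelerated iterative hard thresholding, *AISTATS*, 2018.

[11] G. Lecué and S. Mendelson, Sparse recovery under weak moment assumptions, *J. Eur. Math. Soc.* 19 (2017).

[12] H. Liu and R. Foygel Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, *Inf. Inference* 9 (2020).

[13] D. Needell and J. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.* 26 (2009).

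[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] R. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, *Probab. Theory Related Fields* 166 (2016).

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] J. Tropp, Greed is good: algorithmic results for sparse approximation, *IEEE Trans. Inform. Theory* 50 (2004).

[18] J. Xu and X. Zhang, Data-time tradeoffs for optimal $k$-thresholding algorithms in compressed sensing, arXiv:2110.06460.

[19] Y.-B. Zhao, Optimal $k$-thresholding algorithms for sparse optimization problems, *SIAM J. Optim.* 30 (2020), arXiv:1909.00717.

[20] Y.-B. Zhao and Z.-Q. Luo, Analysis of optimal thresholding algorithms for compressed sensing, arXiv:1912.10258.
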